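# The Uniform Bellman Stopping Test for Two-Agent DEC-POMDPs Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error-bounded policy iteration for discounted DEC-POMDPs stops once a backup changes the value function by little at every distribution over histories. We show that, for two agents, this test is NEXP-complete and remains hard under almost the largest possible gap. Fix a rational discount factor $\gamma$, an accuracy $\alpha>0$, and a number $\tau$ of exhaustive backups applied to the constant-action policies. With rewards in $[0,1]$, the error of the resulting policy graph is trivially at most $\gamma^{\tau+1}/(1-\gamma)$. It is NEXP-hard to distinguish zero error from a Bellman residual of at least $1-\alpha$ times this bound, even when states and actions are bounded in number and only the observation sets grow. We also construct such models in which the graph is optimal at every distribution with at most $2^{|\Omega|^c}$ histories per agent, for a constant $c>0$, yet loses almost all the value at another distribution. These results concern bounds that are uniform over distributions, not the error at a single initial belief.

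## 1. INTRODUCTION

Decentralized partially observable Markov decision processes (DEC-POMDPs) model teams of agents that share a reward but act on private observations. Solving them is hard, even approximately [7, 18]. A planner therefore gains much from recognizing that its current solution is already good enough.

For a single agent, the Bellman residual serves this purpose: if one backup improves no belief by much, the solution is near-optimal at every belief. For several agents, Bernstein et al. [6, Section 4.4.1] left such a bound as an open issue. Their algorithm relies on an *a priori* bound, which depends on the discount factor and the number of iterations and ignores the quality of the solution. Dibangoye, Mouaddib and Chaib-draa [10] proposed value functions defined on distributions over histories. Their algorithm β-**PI** stops when the residual is small in the supremum norm, and its scalable variant **H-PI** works with a few distributions of small support. This raises the question of how far the a priori bound can be improved by a test that one can afford to run.

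In this paper, we show that, for uniform bounds and in the worst case, it can hardly be improved at all unless EXP = NEXP. We prove three results for two agents with rewards in $[0,1]$.

First, the residual over all distributions yields a valid error bound, and checking that it is small is in NEXP (Theorem 1).

Second, after any fixed number of backups of the constant-action policies, it is NEXP-hard to distinguish a graph that is optimal everywhere from one whose residual nearly equals the a priori bound (Theorem 2). This holds for every fixed rational discount factor, with boundedly many states and actions. In that regime, planning to a fixed accuracy for one given distribution is only an NP problem.

Third, and with no complexity assumption, a graph can be optimal at all distributions with up to $2^{|\Omega|^c}$ histories per agent and nearly worthless at another one (Theorem 3).

## 2. BACKGROUND AND RELATED WORK

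This section fixes the model and the stopping criterion, and then places our results among earlier ones.

### 2.1 The DEC-POMDP Model

A two-agent DEC-POMDP has finite sets $S$, $A^i$ and $\Omega^i$ of states, actions and observations, for $i=1,2$. It has an initial state, transition probabilities $P(s'|s,a)$, observation probabilities $O(\omega|a,s')$, rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. All tables are rational and given explicitly. We write $|\Omega|$ for $\max_i|\Omega^i|$.

A policy maps an agent's observation sequences to actions. The expected discounted reward of policies $x,y$ from state $s$ is $V_s(x,y)$. A *policy graph* $\delta$ has a finite node set $X^i$ for each agent. Each node has an action and a successor for each observation, and we identify it with the policy that it starts.

#### 2.1.1 Distributions over Histories

A *distribution* $\mu$ is a finitely supported law on triples $(s,h^1,h^2)$. The individual histories $h^i$ are treated as labels. The *width* of $\mu$ is the largest number of histories that either agent has in its support. As in [10, Eq. (1)], each agent selects one node for each of its histories:

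$$v_\delta(\mu)=\max_{d^1,d^2}\ \sum_{s,h^1,h^2}\mu(s,h^1,h^2)\,V_s\big(d^1(h^1),d^2(h^2)\big),$$

where $d^i$ takes values in $X^i$. The optimal value $v^*(\mu)$ is the supremum of the same sum when $d^i$ may select any policies.

We read the domain $\triangle\bar H$ of [10] as the simplex over reachable joint histories. Thus $\mu\in\triangle\bar H$ if $\mu(s,h)=\nu(h)\,p(s|h)$, where $p(s|h)$ is the posterior and $\nu$ is any law on reachable joint action-observation histories of a common length. The law $\nu$ need not be the one that a policy induces. Our lower bounds hold whether suprema are taken over $\triangle\bar H$ or over all distributions.

#### 2.1.2 Stopping Criterion

The exhaustive backup $\mathbb H\delta$ gives agent $i$ one node for each action and each map $\Omega^i\to X^i$. It contains every policy of $\delta$. Taking suprema over all distributions, define

$$\mathrm{res}(\delta)=\sup_\mu\big(v_{\mathbb H\delta}(\mu)-v_\delta(\mu)\big),\qquad \mathrm{err}(\delta)=\sup_\mu\big(v^*(\mu)-v_\delta(\mu)\big).$$

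The *stopping test* takes a model, a graph $\delta$ and a rational $\varepsilon\ge0$, and asks whether $\mathrm{res}(\delta)\le\varepsilon$. This is the comparison made in step 4 of β-**PI** when backups are exact.

Let $\delta_0$ have one node per action, which repeats that action forever. Put $\delta_\tau=\mathbb H^\tau\delta_0$ and $v_\tau=v_{\delta_\tau}$. Every policy agrees with some node of $\delta_\tau$ at times $0,\dots,\tau$. This gives the a priori bound

$$\mathrm{err}(\delta_\tau)\le\Gamma_\tau:=\gamma^{\tau+1}/(1-\gamma).\tag{1}$$

### 2.2 Related Work

Finite-horizon DEC-POMDP planning is NEXP-complete [7] and hard to approximate [18]. Those reductions use a growing horizon and a growing state set. They do not apply when $\gamma$ and the accuracy are fixed. A constant horizon then suffices, so a near-optimal policy for an explicit $\mu$ can be guessed and evaluated in polynomial time. A single point-based backup is NP-hard [15].

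Other error-bounded methods control the loss due to pruning [1], or monitor errors in a continuous-state MDP over distributions [8, 9]. MacDermed and Isbell [17] plan with a bounded number of private beliefs. To our knowledge, the complexity of the uniform residual has not been determined before.

Our tools come from constraint satisfaction. The duality in Lemma 1 is the argument behind fractional homomorphisms [22] and overcasts [20]. The closest hardness result we know is the NEXP-completeness of deciding whether a product of structures maps homomorphically to a given structure [21, 23]. That problem also has an implicit instance of exponential size, but it has no gap. The repetition scheme of Lemma 4, and the idea that one question has little influence on the other answers, are due to Feige and Kilian [12]; see also [14]. We need a version that loses only an additive term and decodes each agent separately, and we prove it in full.

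## 3. AN EXACT STOPPING TEST

The residual ranges over distributions of unbounded width, so it is not evident that it can be computed. We first reduce it to a finite problem. Let $\hat X^i$ be the node sets of $\mathbb H\delta$.

LEMMA 1. *Let $\pi$ range over laws on pairs of maps $f:\hat X^1\to X^1$ and $g:\hat X^2\to X^2$. Then*

$$\mathrm{res}(\delta)=\min_\pi\ \max_{s\in S,\,x\in\hat X^1,\,y\in\hat X^2}\Big(V_s(x,y)-\mathbb E_\pi V_s\big(f(x),g(y)\big)\Big).$$

*The residual is attained at a distribution of width at most $\max_i|A^i||X^i|^{|\Omega^i|}$.*

PROOF. Call the right-hand side $z$. Given $\mu$, compose an optimal assignment into $\mathbb H\delta$ with a pair $(f,g)$ drawn from a minimizing $\pi$. The expected loss is at most $z$, so $\mathrm{res}(\delta)\le z$.

By the minimax theorem, some law $\mu$ on triples $(s,x,y)$ satisfies $\mathbb E_\mu[V_s(x,y)-V_s(f(x),g(y))]\ge z$ for all $(f,g)$. Regard $x$ and $y$ as histories. The identity assignment shows that $v_{\mathbb H\delta}(\mu)-v_\delta(\mu)\ge z$. □

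THEOREM 1. *Every graph satisfies $\mathrm{res}(\delta)\le\mathrm{err}(\delta)\le\mathrm{res}(\delta)/(1-\gamma)$, and the stopping test is in NEXP.*

PROOF. The first inequality follows from $v_{\mathbb H\delta}\le v^*$. For a pair $d$ of maps from histories to actions, let $R(\mu,d)$ be the expected reward, and let $\mu^d$ be the law of $(s',h^1\omega^1,h^2\omega^2)$. Then

$$v_{\mathbb H\delta}(\mu)=\max_d\big(R(\mu,d)+\gamma v_\delta(\mu^d)\big),\qquad v^*(\mu)=\max_d\big(R(\mu,d)+\gamma v^*(\mu^d)\big).$$

Hence $\mathrm{err}(\delta)\le\mathrm{res}(\delta)+\gamma\,\mathrm{err}(\delta)$.

By Lemma 1, the condition $\mathrm{res}(\delta)\le\varepsilon$ asks for a probability vector $\pi$ satisfying $|S||\hat X^1||\hat X^2|$ linear inequalities. If one exists, some solution has at most $1+|S||\hat X^1||\hat X^2|$ nonzero entries. Guess its support, which has exponential size. Each coefficient is computed in polynomial time by policy evaluation, and the remaining linear program is solved in exponential time. □

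In particular, optimality at every distribution is decidable. The procedure, however, searches over objects as large as the exhaustive backup itself. The next section gives a matching lower bound.

## 4. HARDNESS OF THE STOPPING TEST

We build a model in which the agents can earn reward in two ways. They can *commit* to labels that satisfy a hidden constraint, which constant-action policies can do. Or they can *ask* for questions and prove that their histories name the two ends of a constraint in an exponentially large game, which takes one more backup. If the game is satisfiable, every way of asking can be replaced by a way of committing. If its value is small, asking is far better at some distribution.

Throughout, fix a rational $\gamma\in(0,1)$, an integer $\tau\ge0$, a number $\alpha\in(0,1)$, and a rational $\lambda\in(0,\alpha/4]$.

### 4.1 Games and Their Unfoldings

A *game* $G$ with finite label set $\Lambda$ is given by a Boolean circuit. The circuit recognizes a nonempty set $Z\subseteq\{0,1\}^n$ of seeds. It maps each $r\in Z$ to two *names* $u(r),w(r)\in\{0,1\}^n$ and a relation $\varphi(r)\subseteq\Lambda^2$.

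Labelings $L^1,L^2:\{0,1\}^n\to\Lambda$ satisfy $r$ if $(L^1(u(r)),L^2(w(r)))\in\varphi(r)$. The *value* of $G$ is the largest fraction of seeds that can be satisfied. The game is *$k$-satisfiable* if, for all sets $U,W$ of at most $k$ names each, some labelings satisfy every seed with $u(r)\in U$ and $w(r)\in W$. A game of value 1 is $k$-satisfiable for every $k$.

We use four published results.

**Fact 1** (parallel repetition [19]). For every $\Lambda$ and $\varepsilon,\lambda>0$, there is a number of parallel repetitions that reduces value at most $1-\varepsilon$ to value at most $\lambda$. It works for every game with label set $\Lambda$ whose relation is determined by its two names.

**Fact 2** (two-prover proofs). For every language in NEXP and every $\lambda>0$, there are a finite $\Lambda$ and a polynomial-time reduction that maps members to games of value 1 and non-members to games of value at most $\lambda$. This is $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ [3, 4] (see [2, Chapter 11]), followed by the standard clause-variable game and Fact 1.

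**Fact 3** (codes [13]). For some constant $\rho>0$, one can construct in time polynomial in $n$ an injective linear map $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^N$ whose codewords differ pairwise in at least $\rho N$ positions.

**Fact 4** (proofs of proximity [5, 11]). For every $\rho'>0$, there are a constant $\kappa$ and a polynomial-time algorithm that turns a circuit $\Phi$ into a list of checks. Each check reads $\kappa$ bits of a string formed by an input $z$ and an auxiliary proof. If $\Phi$ accepts $z$, some proof passes all checks. If no accepted input is at relative distance less than $\rho'$ from $z$, every proof fails at least half of the checks.

Fix $\Lambda$ and an integer $D>32\ln|\Lambda|/\lambda^2$. A *kind* is a pair $\sigma=(\varphi,l)$ with $\varphi\subseteq\Lambda^2$ and $1\le l\le D$. The set $\Sigma$ of kinds has constant size. Names $(u,w)$ are *$\sigma$-adjacent* if $(u,w,\varphi)=(u(r),w(r),\varphi(r))$ for some seed $r$.

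An *unfolding* of $G$ is a finite bipartite multigraph, with at least one edge, whose vertices carry names and whose edges carry kinds. We require that the names at the left and right ends of an edge of kind $\sigma$ be $\sigma$-adjacent, and that the edges at each vertex have distinct kinds. A labeling of the vertices satisfies an edge of kind $(\varphi,l)$ if the pair of labels at its ends lies in $\varphi$.

The next lemma is a random sparsification argument. The reduction never has to compute the unfolding that it provides.

LEMMA 2. *A game of value at most $\lambda$ has an unfolding in which every vertex labeling satisfies at most a fraction $2\lambda$ of the edges.*

PROOF. Each side is a copy of $Z$, with names given by $u(\cdot)$ on the left and $w(\cdot)$ on the right. For each $l\le D$, choose independent uniform permutations $\pi_l,\pi'_l$ of $Z$ that preserve $u(\cdot)$ and $w(\cdot)$, respectively. For each seed $r$, join $\pi_l(r)$ to $\pi'_l(r)$ by an edge of kind $(\varphi(r),l)$. Each $l$ contributes a perfect matching, so this is an unfolding.

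Fix a vertex labeling. On each side, label every name that occurs by the label of an independent uniform vertex with that name. The expected fraction of satisfied edges equals the expected fraction of seeds satisfied by these random labelings. It is therefore at most $\lambda$.

Reveal the $2D|Z|$ values of the permutations one at a time. Exchanging two values of a permutation affects two edges, so the Doob martingale of the number of satisfied edges has increments at most 2 in absolute value. By Azuma's inequality, the satisfied fraction exceeds $2\lambda$ with probability at most $\exp(-\lambda^2D|Z|/16)<|\Lambda|^{-2|Z|}$. A union bound over the labelings completes the proof. □

### 4.2 Testing Adjacency

A *test* $T$ has question sets $Q^1,Q^2$, an answer set $Y$, and a law on triples $(q^1,q^2,\psi)$, where $\psi:\Sigma\times Y\times Y\to\{0,1\}$ is an acceptance table. For answer functions $\xi^i:Q^i\to Y$, put

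$$T_\sigma(\xi^1,\xi^2)=\mathbb E\,\psi\big(\sigma,\xi^1(q^1),\xi^2(q^2)\big).$$

The law of the triple does not depend on $\sigma$. The test is *complete* if, in every unfolding, the vertices $j$ can be given answer functions $\xi_j$ such that $T_\sigma(\xi_j,\xi_{j'})=1$ for each edge $(j,j')$ of kind $\sigma$.

LEMMA 3. *From $G$ one can compute in polynomial time a complete test $T$ with the following property. There are maps $\mathrm{dec}^1,\mathrm{dec}^2$ from answer functions to names such that $T_\sigma(\xi^1,\xi^2)\le1-\eta$ whenever $(\mathrm{dec}^1\xi^1,\mathrm{dec}^2\xi^2)$ is not $\sigma$-adjacent. The answer set and the constant $\eta\in(0,1)$ depend only on $\Lambda$ and $\lambda$.*

PROOF. For each relation $\varphi$, let $\Phi_\varphi$ accept exactly the three-block strings

$$\big(\mathrm{Enc}(u(r)),\ \mathrm{Enc}(w(r)),\ \mathrm{Enc}(r)\big),\qquad r\in Z,\ \varphi(r)=\varphi.$$

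Such a circuit can be built in polynomial time, since $r$ is recovered from the third block by linear algebra. Apply Fact 4 with $\rho'=\rho/12$. Let $Y=\{0,1\}^\kappa$, where a request for a single bit is answered by the first coordinate.

The test draws a uniform kind $\sigma'=(\varphi',l')$ and runs one of two subtests, each with probability $1/2$.

- **(a)** Draw a uniform check $C$ for $\Phi_{\varphi'}$ and a uniform one $p$ of its $\kappa$ positions. Ask agent 1 the question $(\sigma',C)$. Ask agent 2 the *bare* question $p$ if $p$ lies in the second block, and $(\sigma',p)$ otherwise. Accept if the bits of agent 1 pass $C$ and agree with the bit of agent 2 at the chosen position.
- **(b)** Draw a uniform position $p$ in the first block. Ask agent 1 the bare question $p$, and ask agent 2 the question $(\sigma',p)$. Accept if their bits agree.

The table $\psi(\sigma,\cdot,\cdot)$ applies this rule when $\sigma=\sigma'$, and always accepts otherwise.

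For completeness, attach to each edge of an unfolding an accepted input for its names and relation, together with a passing proof. A vertex answers bare questions from the encoding of its own name. It answers a question marked $\sigma'$ from the string attached to its unique edge of kind $\sigma'$, and arbitrarily if it has none. Both subtests then pass on every edge.

For soundness, let $\mathrm{dec}^i\xi^i$ be a name whose codeword is nearest to the $N$ answers of agent $i$ to bare questions. Suppose that the decoded names are not $\sigma$-adjacent, where $\sigma=(\varphi,l)$, and condition on $\sigma'=\sigma$. The answers of agent 2 define an input $z$ and a proof.

If $z$ is at distance at least $\rho N/4$ from every input accepted by $\Phi_\varphi$, this string fails at least half of the checks. On a failed check, agent 1 either fails too or disagrees with the string somewhere. So (a) rejects with probability at least $1/(2\kappa)$.

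Otherwise, the first two blocks of $z$ are at distance less than $\rho N/4$ from $\mathrm{Enc}(u)$ and $\mathrm{Enc}(w)$, for some $\sigma$-adjacent $(u,w)$. Then $\mathrm{dec}^2\xi^2=w$, and hence $\mathrm{dec}^1\xi^1\ne u$. The bare answers of agent 1 are thus at distance at least $\rho N/2$ from $\mathrm{Enc}(u)$. So (b) rejects with probability at least $\rho/4$.

We may take $\eta=\min\{1/(2\kappa),\rho/4\}/(2|\Sigma|)$. □

Lemma 3 is informative only when the acceptance probability is close to 1. We need to turn *any* acceptance probability into almost the same probability of adjacency. Moreover, each agent must be decoded without knowing $\sigma$ or its partner's answer function, since one history may meet many partners. Figure 1 gives the test that we use.

> **Repeated test $T'$, with parameters $m<M$**
>
> 1. Draw distinct coordinates $c_1,\dots,c_m\in\{1,\dots,M\}$ uniformly.
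> 2. Draw independent triples $(q^1_t,q^2_t,\psi_t)$ from $T$, for $t\le m$. Place $q^i_t$ at coordinate $c_t$ of agent $i$'s list.
> 3. Fill all other coordinates of both lists independently, each from the question marginal of its agent.
> 4. Each agent sees its own list and returns $M$ answers. Accept for kind $\sigma$ if, for every $t$, the table $\psi_t(\sigma,\cdot,\cdot)$ accepts the answers at $c_t$.

**Figure 1: Repetition with dummy questions, after [12].**

If $T$ is complete, so is $T'$, because the agents can answer coordinate by coordinate.

LEMMA 4. *Suppose that $T_\sigma\le1-\eta+\eta J_\sigma$ for nonnegative functions $J_\sigma$ of the two answer functions. Choose $m$ with $(1-\eta)^m\le\lambda/2$, and then $M$ with $\theta:=\sqrt{|Y|^m/(M-m)}\le\eta\lambda/2$. There is one random pair of maps $(F^1,F^2)$, from answer functions of $T'$ to answer functions of $T$, such that for all $\sigma,\zeta^1,\zeta^2$,*

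$$T'_\sigma(\zeta^1,\zeta^2)\le\lambda+\mathbb E\,J_\sigma(F^1\zeta^1,F^2\zeta^2).$$

PROOF. Fix $\zeta^i$. Given $c_1,\dots,c_t$ and $q^i_1,\dots,q^i_t$, place these questions at these coordinates, and fill all other coordinates independently from the marginal. Let $p^i_t$ be the resulting law on $Y^t$ of the answers at $c_1,\dots,c_t$. Let $\bar p^i_t$ be its marginal on the first $t-1$ answers. We first show that, with the first $t-1$ coordinates and questions fixed,

$$\mathbb E_{c_t,q^i_t}\,\|\bar p^i_t-p^i_{t-1}\|_1\le\theta.\tag{2}$$

For $b\in Y^{t-1}$, let $I_b$ indicate that the answers at $c_1,\dots,c_{t-1}$ equal $b$. It is a function of $M-t+1$ independent questions. Its centered conditional expectations given single questions are its projections onto mutually orthogonal subspaces. Their variances therefore sum to at most $\mathrm{Var}(I_b)\le p^i_{t-1}(b)$. Since $c_t$ is uniform among these coordinates,

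$$\mathbb E_{c_t,q^i_t}\,|\bar p^i_t(b)-p^i_{t-1}(b)|\le\sqrt{p^i_{t-1}(b)/(M-t+1)}.$$

Summing over $b$ and applying the Cauchy–Schwarz inequality gives (2).

Next we define maps $(F^1_t,F^2_t)$ for each $1\le t\le m$. Draw $c_1,\dots,c_t$ and the first $t-1$ triples, in common for both agents. Then, independently for each agent $i$ and each $\zeta^i$, draw $b^i\sim p^i_{t-1}$. For every question $q\in Q^i$, draw $(F^i_t\zeta^i)(q)$ from the law of the last answer under $p^i_t$, with $q^i_t=q$, conditioned on the earlier answers being $b^i$. Use a fixed answer if that condition has probability zero. This construction does not involve $\sigma$.

Now fix $\sigma,\zeta^1,\zeta^2$. Let $W_t$ be the probability that $\psi_1,\dots,\psi_t$ all accept when the answers are drawn from $p^1_t\otimes p^2_t$, averaged over coordinates and triples. Then $W_0=1$. Also $W_m=T'_\sigma(\zeta^1,\zeta^2)$, because the dummy questions of the two agents are independent.

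Given the first $t$ coordinates and triples, the vectors $\big(b^i,(F^i_t\zeta^i)(q^i_t)\big)$ are independent for $i=1,2$. The law of each is at $\ell_1$ distance $\|\bar p^i_t-p^i_{t-1}\|_1$ from $p^i_t$, as both laws use the same conditional law for the last answer. By (2), using these vectors as the answers changes $W_t$ by at most $\theta/2+\theta/2$.

Let $I$ indicate that $\psi_1,\dots,\psi_{t-1}$ accept $(b^1,b^2)$, so that $\mathbb E I=W_{t-1}$. The $t$-th triple is independent of $(I,F^1_t,F^2_t)$. Therefore

$$\begin{aligned}W_t&\le\theta+\mathbb E\big[I\cdot T_\sigma(F^1_t\zeta^1,F^2_t\zeta^2)\big]\\&\le\theta+(1-\eta)W_{t-1}+\eta\,\mathbb E\,J_\sigma(F^1_t\zeta^1,F^2_t\zeta^2).\end{aligned}$$

Unrolling this recurrence gives

$$W_m\le(1-\eta)^m+\frac\theta\eta+\sum_{t=1}^m\eta(1-\eta)^{m-t}\,\mathbb E\,J_\sigma(F^1_t\zeta^1,F^2_t\zeta^2).$$

The first two terms total at most $\lambda$, and the weights in the sum total at most 1. Choose $t$ with probability proportional to its weight, and let $(F^1,F^2)=(F^1_t,F^2_t)$. Since $J_\sigma\ge0$, the claim follows. □

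Apply Lemma 4 to the test of Lemma 3, with $J_\sigma$ indicating that the decoded names are $\sigma$-adjacent. The random decoders $\mathrm{Dec}^i=\mathrm{dec}^i\circ F^i$ satisfy

$$T'_\sigma(\zeta^1,\zeta^2)\le\lambda+\Pr\big[(\mathrm{Dec}^1\zeta^1,\mathrm{Dec}^2\zeta^2)\text{ is }\sigma\text{-adjacent}\big].\tag{3}$$

Since $M$ is constant, $T'$ is computable in polynomial time and has boundedly many answers and acceptance tables.

### 4.3 The Model

An action is a triple consisting of a *mode*, a *label* in $\Lambda$, and an *answer* in $Y^M$. The mode is either commit or ask. The states are:

- start, which is initial, and two absorbing states win and lose;
- waiting states $(\sigma,d)$, for $\sigma\in\Sigma$ and $0\le d\le\tau$;
- answer states $[\sigma,\psi]$, for $\sigma\in\Sigma$ and each table $\psi$ of positive probability in $T'$.

| State | Joint action | Reward | Next state |
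|---|---|---|---|
| start | both commit | 1 | win |
| start | otherwise | 0 | start with probability $1/2$, else $(\sigma,\tau)$ with $\sigma$ uniform |
| $(\sigma,d)$, $d\ge1$ | any | 0 | $(\sigma,d-1)$ |
| $(\sigma,0)$ | both commit, labels in $\varphi$ | 0 | win |
| $(\sigma,0)$ | both commit, labels not in $\varphi$ | 0 | win with probability $\lambda$, else lose |
| $(\sigma,0)$ | both ask | 0 | lose with probability $\lambda$, else $[\sigma,\psi]$ with $\psi$ drawn from $T'$ |
| $(\sigma,0)$ | modes differ | 0 | lose |
| $[\sigma,\psi]$ | both commit, and $\psi(\sigma,\cdot,\cdot)$ accepts the answers | 1 | win |
| $[\sigma,\psi]$ | otherwise | 0 | lose |
| win | any | 1 | win |
| lose | any | 0 | lose |

**Table 1: Rewards and transitions, where $\sigma=(\varphi,l)$.**

Observations depend only on the state entered, and the four cases below use disjoint symbols.

- In start, the agents see independent uniform bits.
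- In $(\sigma,\tau)$, agent 1 sees a map $\Theta:\{1,\dots,|\Sigma|^2\}\to2^\Sigma$ and agent 2 sees an index $\chi$ in its domain. The pair is uniform subject to $\sigma\in\Theta(\chi)$.
- In $[\sigma,\psi]$, the agents see their question lists from $T'$, drawn conditionally on $\psi$.
- In every other state, both see a blank.

The first two cases serve only to place the hard distribution in $\triangle\bar H$. The model is computable from $G$ in polynomial time. Its numbers of states and actions are bounded in terms of $\Lambda$, $\lambda$ and $\tau$.

### 4.4 Theoretical Analysis

We first show that asking is useless when the constraints can be satisfied.

LEMMA 5. *If $G$ is $k$-satisfiable, then $v_\tau(\mu)=v^*(\mu)$ for every distribution $\mu$ of width at most $k$.*

PROOF. Fix an assignment of arbitrary policies to the histories of $\mu$. For an assigned policy $x$ and $0\le d\le\tau$, let $a_d(x)$ be its action after $d$ blanks. Let $\zeta_d(x)$ map each question list to the answer that $x$ gives after $d$ blanks followed by that list.

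Draw $(\mathrm{Dec}^1,\mathrm{Dec}^2)$. For each $d$, the policies of agent $i$ yield at most $k$ names $\mathrm{Dec}^i\zeta_d(x)$. Choose labelings $L^1_d,L^2_d$ that satisfy all seeds between these two sets of names.

Replace each policy $x$ of agent $i$ by a policy $\tilde x$ that ignores its observations, always commits, and always uses the answer component of $a_0(x)$. At time $d\le\tau$, its label is that of $a_d(x)$ if $a_d(x)$ commits, and $L^i_d(\mathrm{Dec}^i\zeta_d(x))$ otherwise. After time $\tau$ it repeats its last action. Thus $\tilde x$ is a node of $\delta_\tau$.

We claim that $\mathbb E\,V_s(\tilde x,\tilde y)\ge V_s(x,y)$ for every state $s$ and all assigned $x,y$. In win and lose, the policies do not matter. In start, the new pair earns the maximum $1/(1-\gamma)$. In an answer state, it commits to the same answers as the old pair.

It remains to consider $(\sigma,d)$. The agents see $d$ blanks and act in $(\sigma,0)$ at time $d$. If the modes of $a_d(x)$ and $a_d(y)$ differ, the old pair earns zero. If both commit, the two pairs earn the same. If both ask, let $p$ be the probability that the decoded names are $\sigma$-adjacent. By (3),

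$$V_s(x,y)\le(1-\lambda)\,T'_\sigma\big(\zeta_d(x),\zeta_d(y)\big)\,\Gamma_d\le(1-\lambda)(\lambda+p)\,\Gamma_d.$$

Adjacent decoded names receive labels in $\varphi$, so the new pair earns at least $(\lambda+(1-\lambda)p)\,\Gamma_d$ in expectation. This proves the claim.

Averaging over $\mu$, some outcome of the decoders gives an assignment into $\delta_\tau$ that is at least as good as the original one. □

LEMMA 6. *If $G$ has value at most $\lambda$, then some $\mu\in\triangle\bar H$ satisfies $v_{\tau+1}(\mu)\ge(1-\lambda)\Gamma_\tau$ and $v_\tau(\mu)\le3\lambda\Gamma_\tau$.*

PROOF. Take the unfolding of Lemma 2. Let $\mu$ draw a uniform edge $(j,j')$, of kind $\sigma$ say, and return the state $(\sigma,\tau)$ with histories $j$ and $j'$.

Completeness of $T'$ provides answer functions $\zeta_j$ that pass on every edge. At history $j$, wait $\tau$ steps and then ask. On seeing a question list $q$, commit forever with answer $\zeta_j(q)$. This policy is a node of $\delta_{\tau+1}$, and the team earns $(1-\lambda)\Gamma_\tau$.

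After $\tau$ blanks, a node of $\delta_\tau$ repeats one action forever. If either agent's action asks, the team earns zero, since that agent never commits from time $\tau$ on. The label components of these actions form a vertex labeling, which satisfies at most a fraction $2\lambda$ of the edges. On every other edge, the team wins with probability at most $\lambda$. Hence $v_\tau(\mu)\le3\lambda\Gamma_\tau$.

Finally, we realize $\mu$ in $\triangle\bar H$. All degrees are at most $|\Sigma|$. We can therefore greedily give each right vertex $j'$ a color $\chi(j')\le|\Sigma|^2$, so that distinct vertices with a common neighbor have distinct colors. For a left vertex $j$, let $\Theta_j(\chi)$ be the set of kinds of the edges from $j$ to its neighbor of color $\chi$, or the empty set if there is none.

Number the vertices by bit strings of a common length. Represent each vertex by a history in which the agent always plays one fixed ask action. The agent observes the bits of the vertex, and then $\Theta_j$ or $\chi(j')$ according to its side. For neighbors $j,j'$, the resulting joint history is reachable.

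The number of pairs $(\Theta,\chi)$ with $\sigma\in\Theta(\chi)$ does not depend on $\sigma$. The posterior is therefore uniform over the states $(\sigma,\tau)$ for which an edge of kind $\sigma$ joins $j$ and $j'$. Weighting each joint history by the number of these edges gives $\mu$. □

THEOREM 2. *Fix a rational $\gamma\in(0,1)$, an integer $\tau\ge0$ and $\alpha\in(0,1)$. There is a constant $K$ such that, for two-agent DEC-POMDPs with discount factor $\gamma$, rewards in $\{0,1\}$, at most $K$ states and at most $K$ actions per agent, it is NEXP-hard to distinguish the following cases.*

- *YES: $v_\tau(\mu)=v^*(\mu)$ for every distribution $\mu$.*
- *NO: $v_{\tau+1}(\mu)-v_\tau(\mu)\ge(1-\alpha)\,\gamma^{\tau+1}/(1-\gamma)$ for some $\mu\in\triangle\bar H$.*

*In particular, the stopping test is NEXP-complete, even with bounded numbers of states, actions and policy nodes.*

PROOF. Apply Fact 2 to an NEXP-complete language, and build the model of Section 4.3. A game of value 1 gives the YES case by Lemma 5. A game of value at most $\lambda$ gives the NO case by Lemma 6, since $4\lambda\le\alpha$. For the last statement, take $\tau=0$ and $\varepsilon=0$, and use Theorem 1. □

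By (1), the factor $1-\alpha$ cannot be replaced by any factor above 1. Because the YES case asserts optimality, the theorem also applies to error bounds that make no use of the residual.

COROLLARY 1. *Fix $\gamma,\tau,\alpha$ as above. Suppose that an algorithm always returns an upper bound on $\sup_{\mu\in\triangle\bar H}(v^*(\mu)-v_\tau(\mu))$, and returns less than $(1-\alpha)\Gamma_\tau$ whenever $\mathrm{err}(\delta_\tau)=0$. Then it does not run in polynomial time. It does not run in exponential time unless EXP = NEXP.*

PROOF. Since $v^*\ge v_{\tau+1}$, its output separates the two cases of Theorem 2. The time hierarchy theorem gives P ≠ NEXP. □

Two comparisons help to interpret this result. For fixed $\tau$, the graph $\delta_{\tau+1}$ can be built in exponential time. So, unless EXP = NEXP, even time polynomial in the size of the next exhaustive backup does not suffice.

For one agent with boundedly many states and nodes, on the other hand, the residual is computable in polynomial time. Indeed, $v_{\mathbb H\delta}-v_\delta$ is convex on each polytope of beliefs where $v_\delta$ is linear. It is enough to evaluate it at the boundedly many vertices of these polytopes.

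## 5. AN EXPLICIT EXAMPLE

We now ask how wide a distribution must be to reveal that a graph is suboptimal. By Lemmas 5 and 6, it suffices to find a game that is satisfiable on small sets and has small value. We use the classical fact that a graph can be locally, but not globally, 3-colorable.

Let $p\equiv1\pmod{404}$ be a large prime; there are infinitely many. Lubotzky, Phillips and Sarnak [16] construct a 102-regular Cayley graph of $\mathrm{PSL}_2(p)$ with girth at least $2\log_{101}p$. Every nontrivial eigenvalue of its normalized adjacency matrix has absolute value at most $2\sqrt{101}/102<1/5$.

Define a game $G_p$ with three labels. A seed consists of a vertex $u$, a generator $g$ and a bit. According to the bit, the game requires either equal labels on the names $(u,u)$ or different labels on the names $(u,ug)$. With the generators built in, its circuit has size polynomial in $\log p$.

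LEMMA 7. *For large $p$, the game $G_p$ has value at most $9/10$ and is $\lfloor p^{1/7}\rfloor$-satisfiable.*

PROOF. Let the three label classes of $L^1$ have densities $z_1,z_2,z_3$ in the vertex set. By the eigenvalue bound, the fraction of edges that are monochromatic under $L^1$ is at least

$$\sum_l\Big(z_l^2-\tfrac15(z_l-z_l^2)\Big)\ge\tfrac65\cdot\tfrac13-\tfrac15=\tfrac15.$$

Suppose that $L^1$ and $L^2$ differ on a fraction $e$ of the vertices. Then a fraction $e$ of the equality seeds fail, and at least a fraction $1/5-e$ of the other seeds fail. So at least $1/10$ of all seeds fail.

A graph of minimum degree at least 3 and girth $\ell$ has at least $2^{\ell/2-1}$ vertices, as one sees by counting non-backtracking walks of length $\lfloor(\ell-1)/2\rfloor$ from one vertex. For large $p$ we have $2^{\log_{101}p-1}>2p^{1/7}$. Hence every nonempty subgraph on at most $2p^{1/7}$ vertices has a vertex of degree at most 2, and is 3-colorable by induction. Given $U$ and $W$, use a proper 3-coloring of the subgraph on $U\cup W$ for both labelings. □

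THEOREM 3. *Fix $\gamma,\tau,\alpha$ as in Theorem 2. There are a constant $c>0$ and a family of two-agent DEC-POMDPs, with rewards in $\{0,1\}$, boundedly many states and actions, and $|\Omega|\to\infty$, such that:*

1. *$v_\tau(\mu)=v^*(\mu)$ for every $\mu$ of width at most $2^{|\Omega|^c}$;*
2. *some $\mu\in\triangle\bar H$ satisfies $v_{\tau+1}(\mu)-v_\tau(\mu)\ge(1-\alpha)\Gamma_\tau$ and $v_\tau(\mu)\le\alpha\,v^*(\mu)$.*

PROOF. By Lemma 7 and Fact 1, a constant number of parallel repetitions of $G_p$ has value at most $\lambda$. The repeated game is still $\lfloor p^{1/7}\rfloor$-satisfiable, since its coordinates can be labeled separately. Build the model of Section 4.3 from it.

The polynomial size of the construction gives $|\Omega|\le(\log p)^C$ for a constant $C$. Also $|\Omega|\ge N$, which tends to infinity. With $c=1/(2C)$, we have $2^{|\Omega|^c}\le\lfloor p^{1/7}\rfloor$ for large $p$, so Lemma 5 gives the first statement. Lemma 6 gives the second, because $3\lambda/(1-\lambda)\le4\lambda\le\alpha$. □

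For $\tau=0$, Lemma 1 shows that width $|A^i|^{|\Omega|+1}$ always suffices to attain the residual. With boundedly many actions, the worst-case width needed is therefore $2^{|\Omega|^{\Theta(1)}}$. In these examples, a method such as **H-PI** could examine every distribution of smaller width, with any amount of lookahead, and find nothing to improve.

## 6. CONCLUSION

The Bellman residual over all distributions gives a valid and decidable stopping test for two-agent DEC-POMDPs, but that test is NEXP-complete. After any fixed number of exhaustive backups of the constant-action policies, it is NEXP-hard even to distinguish a graph that is optimal everywhere from one that nearly attains the a priori error bound. Distributions of small width may show no difference between these cases.

Our constants are very large, and the observation sets must grow. In our models the graph is optimal at the initial state, and the hard distribution lies on reachable histories without being induced by a policy. The results therefore support the use of guarantees tied to one initial belief, as in [8, 9]. It remains open how few states suffice for NEXP-hardness, and whether the width in Theorem 3 can be raised to $2^{c|\Omega|}$.
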